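# A Phase Transition for Supervised Predictive Classifiers under Partition Exchangeability

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine the value of unlabelled test data to the simultaneous predictive classifier when $k$ independent classes follow the Ewens sampling formula with parameter $\psi$, one feature is observed, and the labels have the uniform prior. The error of the marginal classifier is positive and does not depend on the size of the test set. The error of the simultaneous classifier tends to zero as the test set grows, even with one training item per class, if and only if
$$\psi\le \frac{k-1}{k\log k}.$$
This is also exactly when an average of $k$ independent Dirichlet processes determines its components. With $m$ training items per class and $n$ test items, we show that the two errors are asymptotically equal for $n=o(m^2)$, and we find the exact decay exponent of their ratio as $n/m^2\to\infty$, including at the threshold. For unequal parameters we determine which pairs of classes can be separated.

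**Key words**: Supervised classification; Partition exchangeability; Predictive classifier; Poisson–Dirichlet distribution; Phase transition

## 1 Background

A marginal predictive classifier labels each test item separately, whereas a simultaneous classifier uses the whole test set. Corander, Cui, Koski and Sirén [8] showed that on a fixed alphabet the two agree as the training set grows. Corander, Cui and Koski [7] took up the question under Kingman's partition exchangeability [13], where the species are not known in advance, and argued that a difference persists. Amiryousefi [1] argued for equivalence as the training set grows; see also [2]. That paper ends by asserting that equivalence also holds when the *test* set grows.

We show that the latter regime has a sharp phase transition instead. Put
$$\kappa_j=\frac{j-1}{j\log j}\qquad(j\ge2),$$
a strictly decreasing sequence with $\kappa_2=0.721\ldots$. For $\psi\le\kappa_k$, the simultaneous classifier learns the class of every species, including those absent from the training data. For $\psi>\kappa_k$, no amount of test data reduces the error by more than a constant factor. Theorem 6 treats arbitrary class parameters, Theorem 7 gives the rates in both sample sizes, and Theorem 8 removes the training data altogether.

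The classical theory of unlabelled data assumes that the mixture of the classes is identifiable [6]. For one categorical feature with unrestricted probabilities this assumption fails. Recovery is nevertheless possible here, because the uniform prior forces the frequencies of the species in each class to sum to $1/k$. About $k\psi L$ species have frequency above $e^{-L}$. They admit about $k^{k\psi L}$ assignments to classes, subject to $k-1$ equations of precision $e^{-L}$. The two counts balance at $\psi=\kappa_k$.

The closest mathematical work is that of Peres, Simon and Solomyak [17]. They proved that the subset sums of a Poisson process of intensity $\theta\,dy/y$ on $(0,1)$ have positive Lebesgue measure exactly when $\theta>1/\log2$. The same constant governs invariant sets of Ewens permutations [4, 5], and exponents like ours occur in the multiplication table problem and its variants [10, 12, 14]. Those works ask which sums occur. We ask whether a planted partition into $k$ parts can be recovered from its sums, and with what error from finite samples. We borrow the transversality and second moment method from [17], the use of flags from Ford, Green and Koukoulopoulos [11], the use of a few extra atoms to hit a difference set from Maier and Tenenbaum [16], and the random walk barrier from Ford [10].

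Section 2 defines the classifiers. Section 3 represents the unseen species as a coloured Poisson process and proves the theorems.

## 2 Supervised predictive classifiers

There are $k\ge2$ classes, and class $c$ has a random distribution $P_c$ on species. It supplies $m_c\ge1$ training items. The training features and labels are $\mathbf z$ and $T$. The test features and labels are $\mathbf x=(x_1,\dots,x_n)$ and $S=(S_1,\dots,S_n)$. As in [1], there is one feature, and $S$ is uniform on $\{1,\dots,k\}^n$, independently of the $P_c$. Given the labels and the $P_c$, each item is drawn independently from the distribution of its class.

### 2.1 Predictive classifiers

The *error* of a classifier is the expected fraction of test items that it mislabels. The posterior $p(S\mid\mathbf x,\mathbf z,T)$ gives two simultaneous classifiers. The first returns a joint mode, and we denote its error by $\widehat R_n$. The second returns the posterior mode of each label. Its error $R_n$ is the smallest possible. The marginal classifier sees one test item at a time, so its error is $R_1$.

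Write $p_n(c)=\mathbb P(S_1=c\mid\mathbf x,\mathbf z,T)$. For $c\ne d$, the *confusion* of the two classes is
$$\Omega_n(c,d)=\mathbb E\min\{p_n(c),p_n(d)\}.$$
It does not increase when more information is revealed, so it converges as $n\to\infty$. Since $R_n=1-\mathbb E\max_c p_n(c)$,
$$\max_{c<d}\Omega_n(c,d)\le R_n\le\sum_{c<d}\Omega_n(c,d).\tag{1}$$

### 2.2 Predictive classifiers under partition exchangeability

The $P_c$ are independent Dirichlet processes with parameters $\psi_c>0$ and a common diffuse base distribution. Thus the classes have independent Ewens partitions, the names of the species carry no information, and different classes share no species.

Under a labelling $S$, let $m_{cl}$ and $n_{cl}$ be the training and test counts of species $l$ in class $c$, and let $n_c=\sum_l n_{cl}$. Put
$$W(S)=\prod_{c=1}^k\frac{1}{\Gamma(\psi_c+m_c+n_c)}\prod_{l:\,m_{cl}+n_{cl}>0}\psi_c\,(m_{cl}+n_{cl}-1)!.\tag{2}$$
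The posterior is proportional to $W$ on the labellings that keep each species in one class, and it vanishes on all others. Note that Bayes' rule requires the probability of the observed partition, which is what (2) uses. The formula in [1] contains, in addition, the number of partitions with the given block sizes.

Call a species *unseen* if it is absent from the training data. Given those data, the unseen species of class $c$ have total $P_c$-mass $U_c\sim\mathrm{Beta}(\psi_c,m_c)$. Their relative masses have the Poisson–Dirichlet law $\mathrm{PD}(\psi_c)$. The total, these relative masses, and the relative masses of the seen species are independent [9]. If all $\psi_c=\psi$ and all $m_c=m$, then
$$R_1=\Big(1-\frac1k\Big)\frac{\psi}{\psi+m}.$$

Throughout, $|\cdot|$ is the maximum norm. The positive constant $C$ may change between occurrences, and depends only on $k$, the $\psi_c$ and $\max m_c/\min m_c$.

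## 3 Asymptotic separation

### 3.1 Paintbox process as a coloured Poisson process

For a set $J$ of classes write $\Psi_J=\sum_{c\in J}\psi_c$. Let $\Psi=\sum_c\psi_c$ and $\omega_c=\psi_c/\Psi$.

**Definition 1 (Coloured paintbox).** Under the law $Q$, the *atoms* $y=(y_i)$ form a Poisson process on $(0,1]$ of intensity $\Psi\,dy/y$. They carry independent *colours* $\sigma_i$ with law $\omega$. For any colouring $\tau$, its vector of *totals* $U(\tau)$ has coordinates $U_c(\tau)=\sum_{i:\tau_i=c}y_i$.

Under $Q$, the total $U_c=U_c(\sigma)$ has density proportional to $u^{\psi_c-1}$ on $(0,1]$. Given $U_c=u\le1$, the atoms of colour $c$, divided by $u$, have law $\mathrm{PD}(\psi_c)$ [3]. Now colour the unseen species of Section 2 by their classes, and divide their masses by a number $b\in(0,1]$. Comparison with the beta density shows that, on the set where all rescaled totals are at most $1$, their law has a density with respect to $Q$ that is within a factor $C$ of
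$$\prod_c(bm_c)^{\psi_c}(1-bU_c)^{m_c-1}.\tag{3}$$
In particular, taking $b=1$, their law is absolutely continuous with respect to $Q$.

The $t$-th *shell* is $(e^{-t},e^{1-t}]$, for $t\ge1$. We number the atoms shell by shell, in random order within each shell. Let $t_i$ be the shell of atom $i$, and let $\mathcal G$ be generated by all $(t_i,\sigma_i)$. Given $\mathcal G$, the $y_i$ are independent, and $y_i$ has density at most $e^{t_i}$.

The numbers $N_{tc}$ of atoms of colour $c$ in shell $t$ are independent Poisson variables with means $\psi_c$. Put
$$N_t=\sum_cN_{tc},\qquad D_u=\sum_{t>u}N_te^{u+1-t},\qquad w_L=\prod_{i:\,t_i\le L}\omega_{\sigma_i}.$$
The mass beyond shell $u$ is at most $D_ue^{-u}$. The $D_u$ are identically distributed, and $\mathbb Ee^{D_0}<\infty$.

Let $B$ be a partition of the classes. Write $B(c)$ for the block containing $c$, and $r(B)$ for $k$ minus the number of blocks. The finest and coarsest partitions are $\mathbf 0$ and $\mathbf 1$. Define
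$$\xi_t(B)=\sum_cN_{tc}\log\frac{\Psi_{B(c)}}{\psi_c}-r(B),$$
whose mean is
$$F(B)=\sum_{J\in B}\Psi_J\log\Psi_J-\sum_c\psi_c\log\psi_c-r(B).\tag{4}$$

A *flag* of length $L$ is a sequence $f=(B_1,\dots,B_L)$ of partitions, each equal to or coarser than its predecessor. It has at most $k$ constant stretches, so there are at most $CL^{k-1}$ flags. Put
$$X_u(f)=\sum_{t\le u}\xi_t(B_t),\qquad X_u(\mathbf 1)=\sum_{t\le u}\xi_t(\mathbf 1)=-\log w_u-(k-1)u.$$
The *flag of a colouring* $\tau$ is obtained by letting $B_t$ consist of the components of the graph on the classes with edges $\{\sigma_i,\tau_i\}$, $t_i\le t$.

Both sides of the phase transition come from the following estimate.

**Lemma 2 (Collision of totals).** *Let $\tau$ have independent colours with law $\omega$, independently of $(y,\sigma)$. For every flag $f$ of length $L$ and every $D\ge1$,*
$$Q\big(\tau\text{ has flag }f,\ |U(\tau)-U(\sigma)|\le De^{-L}\ \big|\ \mathcal G\big)\le CD^{k-1}w_L\,e^{X_L(f)}.$$

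**Proof.** If $\tau$ has flag $f$, then $\tau_i\in B_{t_i}(\sigma_i)$ whenever $t_i\le L$. Given $\mathcal G$, the latter event has probability
$$w_L\exp\Big(X_L(f)+\sum_{t\le L}r(B_t)\Big).$$

Fix a colouring $\tau$ with flag $f$. Scan the atoms of the first $L$ shells in order, and retain an atom if its edge joins two different components of the graph formed so far. The retained edges form a forest, and exactly $r(B_t)$ of them come from the first $t$ shells.

Condition on the positions of all other atoms. Delete a retained edge $i$ from the forest, and sum the coordinates of $U(\sigma)-U(\tau)$ over the component containing $\sigma_i$. The result is $y_i$ plus a constant, since every other retained edge has both or neither of its ends in that component. A collision therefore confines each retained $y_i$ to a fixed interval of length $2kDe^{-L}$. This has probability at most
$$\prod_{i\text{ retained}}2kDe^{t_i-L}\le(2keD)^{k-1}\exp\Big(-\sum_{t\le L}r(B_t)\Big).$$
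Multiplying the two bounds proves the lemma. ∎

**Lemma 3 (Totals determine colours).** *If $F(B)\le0$ for all $B$, then $\sigma$ is $Q$-almost surely a function of $y$ and $U(\sigma)$.*

**Proof.** Fix $h$, and let $Y_L$ be the maximum of $X_L(f)$ over flags with $B_h\ne\mathbf 0$. We first show that
$$\liminf_{L\to\infty}Y_L/\sqrt L<0\quad\text{almost surely.}\tag{5}$$
Put
$$\Delta_L=\max_{c,\ u\le L}\Big|\frac1{\sqrt L}\sum_{t\le u}(N_{tc}-\psi_c)+\frac uL\Big|.$$
By Donsker's theorem, $\liminf_LQ(\Delta_L<\varepsilon)>0$ for every $\varepsilon>0$. Since $\liminf_L\Delta_L$ is a tail variable, it is zero almost surely.

The hypothesis gives $\xi_t(B)\le\sum_c(N_{tc}-\psi_c)\log(\Psi_{B(c)}/\psi_c)$. The logarithms are nonnegative, and not all zero if $B\neq\mathbf 0$. Summing over the constant stretches of a flag gives
$$Y_L\le-\frac{L-h}{C\sqrt L}+C\Delta_L\sqrt L,$$
which proves (5).

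Take $\tau$ as in Lemma 2. Let $\alpha_L$ be the probability, given $(y,\sigma)$, that $|U(\tau)-U(\sigma)|\le Le^{-L}$. Let $\beta_L$ be the probability that, in addition, $\tau$ differs from $\sigma$ in the first $h$ shells.

By the Borel–Cantelli lemma, $D_L\le L$ for all large $L$, and then $\alpha_L\ge w_L$. Lemma 2 gives $\mathbb E(\beta_L\mid\mathcal G)\le CL^{2k-2}w_Le^{Y_L}$. By Markov's inequality and Borel–Cantelli, $\beta_L\le L^{2k}w_Le^{Y_L}$ for all large $L$. Hence (5) yields $\liminf\beta_L/\alpha_L=0$.

For fixed $y$, there are finitely many colourings of the first $h$ shells. Apply Besicovitch's differentiation theorem, with centred cubes, to the part of the law of $U(\tau)$ contributed by each of them. It shows that $1-\beta_L/\alpha_L$ converges almost surely to the posterior probability, given $(y,U(\sigma))$, of the true colouring of those shells. That probability is therefore $1$. As $h$ was arbitrary, the lemma follows. ∎

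When all $\psi_c=\psi$, a block of size $j$ contributes $(\psi-\kappa_j)\,j\log j$ to $F$. Define
$$\gamma_j(s)=(j-1)s-j\psi(j^s-1),\qquad \gamma=\min_{2\le j\le k}\ \max_{0\le s\le1}\gamma_j(s).\tag{6}$$
If $\psi<\kappa_k$, then $0<\gamma<1$. In that case the inner maximum is attained at
$$s_j=\min\Big\{1,\frac{\log(\kappa_j/\psi)}{\log j}\Big\},$$
which is nonincreasing in $j$.

If $\psi=\kappa_k$, then $X_u(\mathbf 1)$ is a centred random walk. We use the classical bounds, valid for any centred walk $X$ whose steps have finite positive variance [15],
$$\mathbb P\Big(\min_{u\le L}X_u\ge0\Big)\ge\frac1{C\sqrt L},\qquad \mathbb P\Big(\min_{u\le L}X_u\ge-v\Big)\le\frac{C(1+v)}{\sqrt L}\quad(v\ge0).\tag{7}$$

**Lemma 4 (Rival colourings).** *Suppose all $\psi_c=\psi$. Let $E_{h,L}$ be the event that some colouring $\tau$ differs from $\sigma$ in the first $h$ shells and satisfies $|U(\tau)-U(\sigma)|\le e^{-L}$. For large $L$,*
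$$Q(E_{h,L})\le\begin{cases}L^Ce^{-\gamma(L-h)}&\text{if }\psi<\kappa_k\text{ and }h\le L,\\[2pt] C(\log L)^3L^{-1/2}&\text{if }\psi=\kappa_k\text{ and }h\le\log L.\end{cases}$$

**Proof.** Call such a colouring a rival. We may assume that $D_u\le L^2$ for all $u\le L$, since this event of $\mathcal G$ fails with probability at most $CLe^{-L^2}$.

Suppose a rival has flag $f$, and let $u\le L$. All colourings that agree with it on the first $u$ shells have totals within $(1+L^2)e^{-u}$ of $U(\sigma)$. Together they have probability $w_u$, because the colours are equally likely. Lemma 2 at length $u$ and Markov's inequality therefore give
$$Q(\text{some rival has flag }f\mid\mathcal G)\le L^C\min_{0\le u\le L}e^{X_u(f)}.\tag{8}$$
Only flags with $B_h\ne\mathbf 0$ can occur.

Suppose $\psi<\kappa_k$. Let $j(t)$ be the largest block size of $B_t$, and put $s_1=1$. The numbers $s_{j(t)}$ lie in $[0,1]$ and are nonincreasing in $t$. Hence $\sum_ts_{j(t)}\xi_t(B_t)$ is a convex combination of $X_0(f),\dots,X_L(f)$, and is at least their minimum. Moreover,
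$$\mathbb Ee^{s\xi_t(B)}=\exp\Big(-\sum_{J\in B}\gamma_{|J|}(s)\Big).$$
We have $\gamma_1=0$, and $\gamma_i(s_j)\ge0$ for $2\le i\le j$, since $\gamma_i$ increases on $[0,s_i]$. Thus every shell with $B_t\ne\mathbf 0$ contributes a factor at most $e^{-\gamma}$. The expectation of (8) is at most $L^Ce^{-\gamma(L-h)}$, and we sum over flags.

Suppose $\psi=\kappa_k$, and put $u_0=\lceil(\log L)^2\rceil$. Every $B\notin\{\mathbf 0,\mathbf 1\}$ has $F(B)<0$. So there is $\eta\in(0,1)$ with $\mathbb Ee^{\eta\xi_t(B)}\le e^{-1/C}$ for all such $B$. If $B_{u_0}\ne\mathbf 1$, bound the minimum in (8) by $e^{\eta X_{u_0}(f)}$. These flags contribute at most $L^Ce^{-(u_0-h)/C}$ in all.

For the remaining flags and $u\ge u_0$,
$$X_u(f)\le\log k\sum_{t\le u_0}N_t+\big(X_u(\mathbf 1)-X_{u_0}(\mathbf 1)\big).$$
By (7) and a Poisson tail bound, outside one event of probability $C(\log L)^3L^{-1/2}$, the first term is at most $(\log L)^3$ and the second falls below $-2(\log L)^3$ for some $u\le L$. The sum of (8) over these flags is then at most $L^Ce^{-(\log L)^3}$. ∎

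The next lemma turns Lemma 2 into a lower bound for every classifier.

**Lemma 5 (Confusion from collisions).** *Let $J$ be a set of $j\ge2$ classes, and form $Q$ and the flags using only these classes. Put $m=\max_cm_c$, suppose $e^L\ge\max(4,\sqrt n/m)$, and define*
$$V_L=\sum_{f\text{ of length }L}e^{X_L(f)-X_L(\mathbf 1)}.$$
*Let $A$ be an event of positive probability determined by $(N_t)_{t\ge1}$. Let $G\subseteq A$ be an event of $\mathcal G$ on which $D_0\le1/4$ and $V_L\le V$. Then, for distinct $c,d\in J$,*
$$\Omega_n(c,d)\ge\frac{Q(G)^2}{C\,m\,V\,Q(A)}.$$

**Proof.** Number the classes so that $J=\{1,\dots,j\}$, $c=1$ and $d=j$. Put $b=1/(2m)$, $a=b/(4k)$ and $\delta=e^{-L}$.

The *overlap* of two measures is the mass of their minimum. Thus $\Omega_n(c,d)$ is the overlap of the measures $\mathbb P(\text{data}\in\cdot,\,S_1=c)$ and $\mathbb P(\text{data}\in\cdot,\,S_1=d)$. Revealing more data, or replacing these measures by smaller ones, can only decrease it.

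*Step 1: two hypotheses.* Reveal the distributions of the classes outside $J$, the relative masses of the seen species in each class, and the names and masses of all unseen species. Only the colours of the unseen atoms belonging to $J$ remain hidden.

Restrict to the event that exactly $2(j-1)$ of these atoms exceed $a$, that they lie in $(a,2a]$, and that the others have total mass at most $a/4$. The whole mass is then at most $b$. List the large atoms in random order as $v_l,v'_l$, $1\le l<j$. By (3) and scale invariance, on this event the true law is at least $1/C$ times the following one. The large atoms are independent, with density proportional to $1/v$ on $(a,2a]$ and colours of law $\omega$. The small atoms are $a$ times an independent sample from $Q$.

Let $H_+$ be the hypothesis that $v_l$ has colour $l$ and $v'_l$ has colour $j$ for all $l<j$. Let $H_-$ interchange the colours within each pair. Each hypothesis has probability at least $1/C$. The first test item belongs to the species $v_1$ with probability at least $a/k$. Its class is then $c$ under $H_+$ and $d$ under $H_-$. Hence $Cm\,\Omega_n(c,d)$ is at least the expected overlap, on our event, of the laws of $(x_2,\dots,x_n)$ under $H_+$ and $H_-$.

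*Step 2: the sample cannot resolve the totals.* An unseen species of mass $y$ has test probability $y/k$, whatever its colour. The seen species of class $l$ share the probability $(1-U_l)/k$ in known proportions. So the test law depends on the hidden colours only through their totals, which are at most $1/2$ and have a known sum.

If the first $j-1$ totals change by at most $a\delta$, the Hellinger distance $\big(\sum(\sqrt p-\sqrt q)^2\big)^{1/2}$ between the two laws of one test item is at most $ka\delta$. The total variation distance for $n-1$ items is therefore at most $\sqrt n\,ka\delta\le1/2$.

Work in units of $a$. Given the small atoms $y$, let $\nu$ be the law of their first $j-1$ totals, and put
$$\varphi(z)=\delta^{1-j}\,\nu\big(z+[0,\delta)^{j-1}\big).$$
This is a probability density supported in $[-1/4,1/4]^{j-1}$. Cut the space of totals into cubes of side $\delta$. Each cube contributes to the overlap at least half the smaller of its probabilities under $H_+$ and $H_-$. Averaging over translations of the grid bounds the overlap below by
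$$\tfrac12\int\min\{\varphi(z),\varphi(z+\zeta)\}\,dz,\qquad \zeta=\big((v_l-v'_l)/a\big)_{l<j}.$$
The vector $\zeta$ is independent of $y$, and its density is bounded below on $[-1/2,1/2]^{j-1}$. Therefore
$$Cm\,\Omega_n(c,d)\ge\mathbb E_Q\Big[\iint\min\{\varphi(z),\varphi(z')\}\,dz\,dz';\ \sum_iy_i\le\tfrac14\Big].\tag{9}$$

*Step 3: a second moment.* Let $g\le\varphi$ be the part of $\varphi$ contributed by colourings for which $G$ holds, and put $\mu=\int g=Q(G\mid y)$. Note that $\mu=0$ unless $A$ holds and $\sum_iy_i\le1/4$. Where $\mu>0$, Jensen's inequality bounds the double integral in (9) below by
$$\iint\frac{g(z)g(z')}{g(z)+g(z')}\,dz\,dz'\ge\frac{\mu^3}{2\int g^2}.$$
Since $\delta^{1-j}w_L=e^{-X_L(\mathbf 1)}$, Lemma 2 gives
$$\mathbb E_Q\int g^2\le\delta^{1-j}\,Q\big(G,\ |U(\tau)-U(\sigma)|\le k\delta\big)\le CV\,Q(G).$$
Finally, Hölder's inequality gives
$$Q(G)^3=(\mathbb E_Q\mu)^3\le Q(A)\cdot\mathbb E_Q\!\int g^2\cdot\mathbb E_Q\Big[\frac{\mu^3}{\int g^2};\ \mu>0\Big].$$
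Combining these inequalities with (9) proves the lemma. ∎

### 3.2 Divergence of simultaneous and marginal classifiers

We first keep the training sizes fixed and let the test set grow.

**Theorem 6 (Classes separated by infinite test data).** *Order the classes so that $\psi_1\ge\dots\ge\psi_k$. Let $j^*$ be the smallest maximizer of*
$$\Phi(j)=\sum_{c\le j}\psi_c\log\frac{\psi_1+\dots+\psi_j}{\psi_c}-(j-1),\qquad1\le j\le k.$$
*For any fixed $m_1,\dots,m_k\ge1$ and $c\ne d$,*
$$\lim_{n\to\infty}\Omega_n(c,d)>0\quad\Longleftrightarrow\quad c\le j^*\text{ and }d\le j^*.$$
*Thus $R_n\to0$ if and only if $\Phi(j)\le0$ for all $j$. For equal parameters, this is the condition $\psi\le\kappa_k$.*

**Proof.** Let $B^j$ consist of the block $\{1,\dots,j\}$ and singletons, so that $F(B^j)=\Phi(j)$. In any partition, the $q$ smallest block sums $\Psi_J$ add up to at least the sum of the $q$ smallest parameters. Hence the block sums of $B^j$ majorize those of every partition with $r(B)=j-1$. By (4) and convexity, $B^j$ maximizes $F$ among these partitions. It follows that $B^*=B^{j^*}$ maximizes $F$, and that every strictly finer partition has a strictly smaller value.

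Merge the colours $1,\dots,j^*$. This gives another coloured paintbox, whose partitions correspond to the partitions $B$ at least as coarse as $B^*$. By (4), its mean function is $F(B)-F(B^*)\le0$. Lemma 3 shows that the merged colours are determined by the atoms and totals, and (3) transfers this to the unseen species.

An infinite test sequence reveals these quantities. The mass of a species is $k$ times its limiting frequency, and $1-U_c$ is the total mass of the training species of class $c$. So the block of $B^*$ containing $S_1$ is determined by the training data and the infinite test sequence. Martingale convergence gives $\Omega_n(c,d)\to0$ for $c,d$ in different blocks.

Now suppose $j^*\ge2$, and use only the classes $J=\{1,\dots,j^*\}$. There is $\eta>0$ with $F(B)\le F(\mathbf 1)-\eta$ for every partition $B\ne\mathbf 1$ of $J$. Group the flags by the number $u$ of their entries that differ from $\mathbf 1$. By the strong law of large numbers, applied on each constant stretch,
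$$\sup_LV_L\le1+\sum_{u\ge1}Cu^{k-1}e^{-\eta u+o(u)}<\infty\quad\text{almost surely.}$$
Also $Q(D_0\le1/4)>0$. For some constant $V$, the event $G=\{D_0\le1/4,\ \sup_LV_L\le V\}$ therefore has positive probability. Lemma 5, with $A$ the whole space, gives
$$\Omega_n(c,d)\ge\frac1{Cm}\qquad\text{for all $n$ and all distinct }c,d\in J.\tag{10}$$
The assertions about $R_n$ follow from (1). ∎

For example, if $(\psi_1,\psi_2,\psi_3)=(2,2,0.1)$, then $j^*=2$. The third class is recovered perfectly, while the first two remain confused.

We now let both sample sizes vary.

**Theorem 7 (Rates).** *Fix $k$ and $\psi$. Suppose all $\psi_c=\psi$ and all $m_c=m$, and put $\lambda=\sqrt n/m$. Let $R$ be either $R_n$ or $\widehat R_n$.*

1. *If $\lambda\to0$, then $R/R_1\to1$.*
2. *If $\psi>\kappa_k$, then $R/R_1\ge1/C$ for all $m$ and $n$.*
3. *If $\psi=\kappa_k$ and $\lambda\to\infty$, then $R/R_1=(\log\lambda)^{-1/2+o(1)}$.*
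4. *If $\psi<\kappa_k$ and $\lambda\to\infty$, then $R/R_1=\lambda^{-\gamma+o(1)}$, with $\gamma$ given by (6).*

**Proof.** Recall that $R_1$ is of order $1/m$ and that $R_n\le\widehat R_n$. Part 2 follows from (10).

*Part 1.* Here $m\to\infty$. All the classifiers are correct on seen species. Condition on a given test item being unseen, an event independent of $S$. The test count $a$ of its species has conditional mean at most $1+n/m$, and $n_c=n/k+O_P(\sqrt n)$ for every $c$. Moving this species from its class $c$ to another class $d$ multiplies (2) by
$$\prod_{i=0}^{a-1}\frac{\psi+m+n_c-a+i}{\psi+m+n_d+i}=\exp O_P\Big(\frac{a(\sqrt n+a)}{m+n}\Big)=\exp O_P(\lambda).$$
Even given the classes of all other species, its posterior class therefore tends to the uniform law. Every classifier mislabels it with probability $1-1/k+o(1)$.

*Upper bounds in parts 3 and 4.* Put $\varepsilon=(\log\lambda)^{-1/2}$ in part 3 and $\varepsilon=\lambda^{-\gamma}$ in part 4. Let $\Lambda=(\log\varepsilon)^2$. Then $\Lambda^C=\varepsilon^{-o(1)}$ and $\Lambda^Ce^{-\Lambda/C}=o(\varepsilon)$.

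Let $y_i$ and $a_i$ be the mass and test count of unseen species $i$, and put $Z=\sum_i|a_i-ny_i/k|$. Given the $P_c$ and the training data, $Z$ has mean at most $\sqrt n\sum_i\sqrt{y_i}$. By the bounded differences inequality, with conditional probability at least $1-Ce^{-\Lambda/C}$,
$$Z\le\sqrt n\Big(\Lambda+\sum_i\sqrt{y_i}\Big),\qquad\max_c|n_c-n/k|\le\Lambda\sqrt n.\tag{11}$$

By (2), the class sizes $\widehat n_c$ of the joint mode satisfy
$$\sum_c\log\Gamma(\psi+m+\widehat n_c)\le\sum_c\log\Gamma(\psi+m+n_c).$$
Since $m\le\sqrt n$, the second derivative of $\log\Gamma(\psi+m+\cdot)$ is at least $1/(Cn)$ on $[0,n]$ and at most $C/n$ on $[n/(2k),n]$. Expand both sides about $n/k$. The linear terms vanish, so (11) implies $|\widehat n_c-n/k|\le C\Lambda\sqrt n$.

Let $\tau$ be the colouring chosen by the mode, extended by $\sigma$ to species absent from the test set. On (11),
$$|U(\tau)-U(\sigma)|\le\frac kn\Big(\max_c|\widehat n_c-n_c|+Z\Big)\le\frac C{\sqrt n}\Big(\Lambda+\sum_i\sqrt{y_i}\Big).\tag{12}$$

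The fraction of mislabelled items is at most $M+Z/n$, where $M=\sum_{\tau_i\ne\sigma_i}y_i$. Since $\mathbb E\sum_i\sqrt{y_i}\le k\psi\int_0^1y^{-1/2}(1-y)^{\psi-1}dy$, we have
$$\mathbb EZ/n\le C/\sqrt n=o(\varepsilon/m).$$
Also $M\le\sum_cU_c$, and the density of $mU_c$ is at most $Cu^{\psi-1}e^{-u}$. Put $b=\min(1,\Lambda/m)$. The failure of (11) and the event $\max_cU_c>b$ then contribute $o(\varepsilon/m)$ to $\mathbb EM$.

On the remaining event, divide the masses by $b$ and pass to $Q$. By (3), this costs a factor $\Lambda^C$. Under $Q$, the sum $\sum_i\sqrt{y_i}$ has exponential moments, so we may also discard the event that it exceeds $\Lambda$. Since $1/m\le b\le1$, (12) bounds the rescaled difference of totals by $C\Lambda/\lambda\le e^{-L}$, where
$$L=\lfloor\log(\lambda/(C\Lambda))\rfloor\sim\log\lambda.$$
An atom in shell $h$ can now be miscoloured only on $E_{h,L}$. Using $\mathbb E[N_h;N_h>\Lambda]\le Ce^{-\Lambda}$, we obtain
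$$m\widehat R_n\le o(\varepsilon)+\Lambda^C\sum_{h\ge1}e^{-h}\,Q(E_{h,L}).$$
Apply Lemma 4 in its range of $h$, and the bound $Q(E_{h,L})\le1$ beyond it. The sum is at most $C(\log L)^3L^{-1/2}$ in part 3, and at most $L^Ce^{-\gamma L}$ in part 4. Hence $m\widehat R_n\le\varepsilon^{1-o(1)}$.

*Lower bound in part 4.* Take $L=\lceil\log\lambda\rceil$. Let $j$ attain the minimum in (6), and apply Lemma 5 to $j$ of the classes. Put $s=s_j$ and $\psi'=\psi j^s$. Then $\psi\le\psi'\le\kappa_j$, and $\psi'=\kappa_j$ unless $s=1$. Define
$$A=\Big\{\Big|\sum_{t\le L}N_t-j\psi'L\Big|\le jL^{2/3}\Big\},$$
$$G=\Big\{D_0\le\tfrac14,\ \ \Big|\sum_{t\le u}N_{tc}-\psi'u\Big|\le L^{2/3}\text{ for all }u\le L\text{ and all }c\Big\}.$$

Let $Q'$ raise the means of the $N_{tc}$, $t\le L$, to $\psi'$. The first condition in $G$ has $Q'$-probability at least $1/C$. The second has $Q'$-probability tending to one, by Kolmogorov's inequality. On $A$,
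$$\frac{dQ}{dQ'}=e^{-IL+o(L)},\qquad I=sj\psi'\log j-j(\psi'-\psi).$$
Thus $Q(G)^2/Q(A)\ge e^{-IL-o(L)}$.

On $G$, every flag has $X_L(f)\le CL^{2/3}$, because $\psi'\le\kappa_i$ for all $2\le i\le j$. Also $X_L(\mathbf 1)=-KL+o(L)$, where $K=j-1-j\psi'\log j$. We may therefore take $V=e^{KL+o(L)}$. Since $s=1$ or $K=0$,
$$I+K=\gamma_j(s)+(1-s)K=\gamma.$$
Lemma 5 gives $mR_n\ge e^{-\gamma L-o(L)}$.

*Lower bound in part 3.* Take the same $L$, use all classes, and write $X_u=X_u(\mathbf 1)$. Call a partition *intermediate* if it is neither $\mathbf 0$ nor $\mathbf 1$. A flag equals $\mathbf 0$ up to some shell $u$, is intermediate up to some shell $v\ge u$, and equals $\mathbf 1$ afterwards. Hence, for all $L'\le L$,
$$V_{L'}\le\sum_{u=0}^Le^{-X_u}\Theta_u,\qquad \Theta_u=\sum_{v\ge u}\ \sum_{(B_t)}\exp\sum_{u<t\le v}\big(\xi_t(B_t)-\xi_t(\mathbf 1)\big),\tag{13}$$
where $(B_t)$ runs over flags of intermediate partitions on $(u,v]$.

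Each difference $\xi_t(B)-\xi_t(\mathbf 1)$ here has negative mean and is a decreasing function of the $N_{tc}$. For small $\eta\in(0,1)$, subadditivity of $x^\eta$ gives
$$\mathbb E\Theta_u^\eta\le\sum_{q\ge0}C(q+1)^{k-1}e^{-q/C}\le C.$$
By Markov's inequality, for a large constant $C$ the increasing event
$$E=\{\Theta_u\le C(u+1)^{2/\eta}\text{ for all }u\ge0\}$$
has probability at least $1/2$.

Put $u_1=\lceil(\log L)^4\rceil$, and let $A_0$ be the intersection of the increasing events
$$\Big\{\min_{u\le u_1}X_u\ge0\Big\},\qquad\big\{X_{u_1}\ge(\log L)^2\big\},\qquad\Big\{\min_{u_1\le u\le L}(X_u-X_{u_1})\ge0\Big\}.$$
These depend only on $(N_t)$. Increasing events of independent variables are positively correlated, by Harris's inequality. So (7) and the central limit theorem give $Q(A_0)\ge(\log L)^{-C}L^{-1/2}$.

Let $G_0=A_0\cap E\cap\{D_0\le\log L\}$. Since $Q(D_0>\log L)\le C/L$, Harris's inequality also gives $Q(G_0)\ge Q(A_0)/3$ for large $L$. On $G_0$, the bound in (13) is at most $(\log L)^C$.

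Finally, obtain $A$ and $G$ from $A_0$ and $G_0$ by inserting $h=\lceil\log(4\log L)\rceil$ empty shells at the beginning. This makes $D_0\le1/4$ and multiplies both probabilities by $e^{-k\psi h}$. It multiplies the bound on $V_L$ by at most $Ch^{k-1}e^{(k-1)h}$. Lemma 5 now gives $mR_n\ge(\log L)^{-C}L^{-1/2}$. ∎

For two classes, the exponent is
$$\gamma=\begin{cases}1-2\psi,&0<\psi\le\frac1{4\log2},\\[4pt] 2\psi-\dfrac{1+\log(2\psi\log2)}{\log2},&\frac1{4\log2}\le\psi<\frac1{2\log2}.\end{cases}$$
At $\psi=1/2$ it equals $0.086\ldots$, the exponent of the multiplication table problem [10].

The last theorem shows that at or below the threshold the training data are needed only to name the classes. It also covers maximization over *all* labellings, as in [1], where the classifier is not told that a species belongs to just one class.

**Theorem 8 (Unique unmixing).** *Suppose all $\psi_c=\psi$. The mixture $\bar P=(P_1+\dots+P_k)/k$ almost surely determines the set $\{P_1,\dots,P_k\}$ if and only if $\psi\le\kappa_k$. In that case, almost surely:*

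1. *The classes form the only partition of the atoms of $\bar P$ into $k$ groups of equal mass.*
2. *For fixed $m_c=m$, any maximizer of $W$ over all $k^n$ labellings mislabels a fraction of the test items that tends to zero.*

**Proof.** If $\bar P$ determines its components, then one training item per class gives $R_n\to0$. By Theorem 6, this requires $\psi\le\kappa_k$.

Suppose $\psi\le\kappa_k$. Letting $L\to\infty$ in Lemma 4 for each $h$ shows that, $Q$-almost surely, no colouring other than $\sigma$ has totals $U(\sigma)$. Take one training item per class. By (3), the true labelling is almost surely the only labelling of the atoms of $\bar P$ that has equal class masses and is correct on the training species. Given the $P_c$, each choice of one atom per class has positive probability of being the training sample. The statement therefore holds almost surely for all such choices at once.

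Let $\Gamma_1,\dots,\Gamma_k$ be any partition of the atoms with $\bar P(\Gamma_d)=1/k$. The matrix $(P_c(\Gamma_d))$ is doubly stochastic. By Birkhoff's theorem, we can renumber the groups so that $P_c(\Gamma_c)>0$ for every $c$. Choosing an atom of $P_c$ in each $\Gamma_c$ shows that the partition is the true one. This proves part 1, and hence that $\bar P$ determines its components.

For part 2, the test set contains $O(\log n)$ species almost surely. Stirling's formula in (2) gives, uniformly in $S$,
$$n^{-1}\log W(S)=C(\mathbf x)+H(S)-H(S\mid\mathbf x)+o(1).$$
Here $C(\mathbf x)$ does not depend on $S$, $H(S)$ is the empirical entropy of the label, and $H(S\mid\mathbf x)$ is its empirical conditional entropy given the species. Comparison with the true labelling shows that a maximizer has $H(S)\to\log k$ and $H(S\mid\mathbf x)\to0$.

Pass to any subsequence along which the fraction of each species assigned to each class converges. The limit is a partition of the atoms into $k$ groups of equal mass. By part 1, it is the true labelling up to a permutation of the classes.

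Permuting the test labels changes $W$ only through factors comparable to $(1+n_{cl})^{m_{cl}}$, one for each training species $l$ of each class $c$. If the limiting permutation is not the identity, at least one of these $n_{cl}$ is $o(n)$. Undoing the permutation makes all of them of order $n$, and so increases $W$ for large $n$. This contradicts maximality. Every subsequential limit is therefore the true labelling, which proves part 2. ∎

Note that, with equal parameters and training sizes, $\lim_nR_n<R_1$ holds above the threshold too. Indeed, an infinite test set identifies the class of any unseen species that outweighs the unseen total of every other class, and such species occur with positive probability. Infinite test data therefore never make the two classifiers equivalent in this model.

Note also that the restriction to one feature, treated in [1] as involving no loss of generality, is essential to the transition. With two independent features, all species of a class are eventually linked through values of the other feature, and the error tends to zero for every $\psi$.

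## References

1. A. Amiryousefi, Asymptotic supervised predictive classifiers under partition exchangeability, arXiv preprint, January 2021.
2. A. Amiryousefi, V. Kinnula and J. Tang, Bayes in Wonderland! Predictive supervised classification inference hits unpredictability, arXiv:2112.01880.
3. R. Arratia, A. D. Barbour and S. Tavaré, The Poisson–Dirichlet distribution and the scale-invariant Poisson process, *Combin. Probab. Comput.* 8 (1999).
4. G. Brito, C. Fowler, M. Junge and A. Levy, Ewens sampling and invariable generation, arXiv:1610.04212.
5. C. Burnette, Invariant subsets and invariable generation of Ewens random permutations and cyclations, arXiv:2611.41875.
6. V. Castelli and T. M. Cover, On the exponential value of labeled samples, *Pattern Recognit. Lett.* 16 (1995).
7. J. Corander, Y. Cui and T. Koski, Inductive inference and partition exchangeability in classification, *Lecture Notes in Comput. Sci.* 7070 (2013).
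8. J. Corander, Y. Cui, T. Koski and J. Sirén, Have I seen you before? Principles of Bayesian predictive classification revisited, *Stat. Comput.* 23 (2013).
9. T. S. Ferguson, A Bayesian analysis of some nonparametric problems, *Ann. Statist.* 1 (1973).
10. K. Ford, The distribution of integers with a divisor in a given interval, *Ann. of Math.* 168 (2008).
11. K. Ford, B. Green and D. Koukoulopoulos, Equal sums in random sets and the concentration of divisors, *Invent. Math.* 232 (2023).
12. B. Green and M. Sawhney, The proportion of permutations fixing a $k$-set, arXiv:2604.28116.
13. J. F. C. Kingman, The representation of partition structures, *J. London Math. Soc.* 18 (1978).
14. D. Koukoulopoulos, Localized factorizations of integers, *Proc. London Math. Soc.* 101 (2010).
15. M. V. Kozlov, On the asymptotic behavior of the probability of non-extinction for critical branching processes in a random environment, *Theory Probab. Appl.* 21 (1976).
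16. H. Maier and G. Tenenbaum, On the set of divisors of an integer, *Invent. Math.* 76 (1984).
17. Y. Peres, K. Simon and B. Solomyak, Absolute continuity for random iterated function systems with overlaps, *J. London Math. Soc.* 74 (2006); arXiv:math/0502200.
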